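# Sharp Bounds for Rank-$k$ Linear Detection over Diffusion-Based Molecular Timing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion-based molecular timing channel without flow, a weighted average of $M$ arrival times is known to be no better than a single particle. This work asks how much can be gained from $k$ fixed linear combinations of the unsorted arrival times, followed by an arbitrary detector. For Lévy delays with scale $c$, we obtain three answers, each valid for every $k$ and $M$.

1. With release spacing $\Delta$, no such receiver has a smaller probability of error than first-arrival detection of $k$ particles with spacing $\Delta+c/2$.
2. If $\Delta\ge 3c/2$ and no errors are allowed on the later symbol, then keeping $k$ particles and discarding the rest is exactly optimal.
3. Keeping $k$ particles exactly maximizes the Fisher information about the release time. Up to an invertible transformation of the outputs, it is the only maximizer.

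For positive delays with a concave reciprocal survival function, including Pareto delays of index at most one, keeping $k$ particles exactly minimizes the probability of error at every spacing.

## I. Introduction

In a molecular timing channel, a message determines when particles are released, and the receiver sees when they arrive. Under diffusion without flow, the delay of each particle has a Lévy distribution, whose mean is infinite. This is the diffusion-based molecular timing (DBMT) channel [1]–[3].

Murin, Farsad, Chowdhury, and Goldsmith [1] compared three receivers for $M$ simultaneously released particles: maximum-likelihood (ML) detection, first-arrival (FA) detection, and detection from a weighted average. They proved that, for $\alpha$-stable noise with $\alpha<1$, the weighted average is no better than one particle [1, Thm. 1].

That theorem concerns a linear receiver with one output. With several outputs, the receiver could use one to average and the others to locate and cancel the largest delays. This is plausible because heavy-tailed vectors are compressible, so that their largest entries can be estimated from few linear measurements [4]. We therefore ask: *are $k$ linear measurements of arbitrarily many particles worth more than $k$ particles?*

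The argument in [1] does not answer this question. One linear combination of stable variables is again a scalar stable variable, and comparing scales suffices. For $k\ge2$, the joint law depends on the directions of all $M$ columns of the measurement matrix.

The closest other results that we know are the following. Ibragimov [5] and Chen, Embrechts, and Wang [6] showed that averaging can make infinite-mean risks worse; these results also concern a single combination. Zamir's matrix Fisher information inequality [7] allows any rank, but in our problem it gives only the information of all $M$ particles whenever their average is among the measurements. Inequalities for a fractional Fisher information adapted to symmetric stable noise appear in [8]. Stable variables are also used in subspace embeddings [9], where the criterion is norm distortion.

We call the receiver that keeps $k$ of the arrival times *selection*. For the DBMT channel we show that the largest possible gain over selection is less than the gain from adding $c/2$ to the spacing, whatever $k$ and $M$ are. We then prove that selection is exactly optimal in three settings:

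- for the probability of error at every spacing, when the delays are positive and have a concave reciprocal survival function;
- for Lévy delays with $\Delta\ge3c/2$, when the later symbol must never be missed;
- for the Fisher information under Lévy delays.

We do not prove that selection exactly minimizes the unconstrained probability of error for Lévy delays.

The error bounds adapt the argument of Dyer, Frieze, and McDiarmid [10] for linear programs with random costs. The Fisher information bound writes the score as the conditional expectation of a divergence, a standard device of Malliavin calculus [11]. We choose the vector field so that the problem reduces to a sharp inequality for one particle.

Section II formulates the problem. Section III gives the general error bound, and Section IV applies it to the DBMT channel. Section V treats Fisher information and small spacings. Numerical values and conclusions are in Sections VI and VII.

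**Notation:** Vectors and matrices are boldface, $\mathbf 1$ is the all-ones vector, and $\mathbf e_m$ is a coordinate vector. The matrix $\mathbf A_B$ consists of the columns of $\mathbf A$ indexed by $B$. We write $x^+=\max\{x,0\}$, and $\preceq$ denotes the positive semidefinite order. Logarithms are natural.

## II. Problem Formulation

### A. System Model

We use the one-shot model of [1]. The release time $X$ is uniform on $\{0,\Delta\}$, where $\Delta>0$, and

$$Y_m=X+Z_m,\qquad m=1,\dots,M.$$

The delays $Z_m$ are i.i.d., independent of $X$, with density $f$ and survival function $\bar F(z)=\Pr\{Z_m>z\}$. In the DBMT channel,

$$f(z)=\sqrt{\frac{c}{2\pi z^3}}\,e^{-c/(2z)},\qquad \bar F(z)=\operatorname{erf}\sqrt{\frac{c}{2z}},\qquad z>0. \tag{1}$$

### B. Rank-$k$ Linear Receivers

A *rank-$k$ linear receiver* applies an arbitrary detector to $\mathbf A\mathbf Y$, where $\mathbf A$ is a real $k\times M$ matrix of rank $k$. Its entries may have either sign. They may depend on $f$ and $\Delta$, but not on $\mathbf Y$.

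Let $P_{\rm LIN}(k,\Delta)$ be the infimum of the probability of error over all such receivers **and all $M\ge k$**. Let $P_{\rm ML}(k,\Delta)$ be the optimal probability of error with $k$ particles, and $P_{\rm FA}(k,\Delta)$ the optimum based on their first arrival.

Suppose the delays are positive. The rule that declares $X=0$ exactly when one of $k$ particles arrives by time $\Delta$ never errs when $X=\Delta$. Hence

$$P_{\rm LIN}(k,\Delta)\le P_{\rm ML}(k,\Delta)\le P_{\rm FA}(k,\Delta)\le\tfrac12\bar F(\Delta)^k. \tag{2}$$

*Remark 1 (Labels).* As in [1, Thm. 1], the weights act on the unsorted vector $\mathbf Y$. Equivalently, the receiver labels the arrivals in a uniformly random order. Sorting is a nonlinear operation and is not allowed before $\mathbf A$.

For probability measures $\mu,\nu$, define the *overlap* $\operatorname{ov}(\mu,\nu)=\int\min\{d\mu,d\nu\}$. The optimal equal-prior test between them has error $\frac12\operatorname{ov}(\mu,\nu)$. The overlap is jointly concave and cannot decrease when one map is applied to both measures. The overlap of two product measures is at least the product of the coordinate overlaps.

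## III. Rank-$k$ Linear Detection under Heavy-Tailed Delays

### A. A Linear Program with Random Costs

The receiver cannot distinguish the shift $\Delta\mathbf 1$ from any shift $\mathbf u$ with $\mathbf A\mathbf u=\Delta\mathbf A\mathbf 1$. We use this freedom to put the whole shift on $k$ particles where it is hard to detect. The next lemma bounds the cost of doing so.

**Lemma 1.** Let $R_1,\dots,R_M$ be independent exponential variables of mean one. Let $\Lambda:[0,\infty)\to[0,\infty)$ satisfy $\Lambda(0)=0$ and $\Lambda(u)\le a+\beta u$, where $a,\beta\ge0$. For every $\mathbf A$ of rank $k$, there is a measurable vector $\mathbf U=\mathbf U(\mathbf R)\ge0$ such that $\mathbf A\mathbf U=\Delta\mathbf A\mathbf 1$ and

$$\mathbb E\exp\Big(-\sum_mR_m\Lambda(U_m)\Big)\ge(1+a+\beta\Delta)^{-k}. \tag{3}$$

*Proof.* Following [10], we partition the cost vectors $\mathbf r>0$ according to an optimal basis of

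$$\min\{\mathbf r^T\mathbf u:\ \mathbf A\mathbf u=\mathbf b,\ \mathbf u\ge0\},\qquad \mathbf b=\Delta\mathbf A\mathbf 1.$$

A basis is a $k$-set $B$ with $\mathbf A_B$ invertible. Let $\mathbf u^B$ be the solution of $\mathbf A\mathbf u=\mathbf b$ supported on $B$. Define

$$\boldsymbol\ell=\mathbf A^T(\mathbf A_B^T)^{-1}\mathbf r_B,\qquad \Omega_B=\{\mathbf r>0:\ r_j>\ell_j\text{ for all }j\notin B\}.$$

Then $\ell_m=r_m$ for $m\in B$, and $\Omega_B$ does not depend on $\mathbf b$.

There is a family $\mathcal B$ of bases with $\mathbf u^B\ge0$ whose sets $\Omega_B$ partition $(0,\infty)^M$ up to a null set. If every basic solution has $k$ nonzero entries, this is the usual reduced-cost criterion: the program is feasible and bounded, and on $\Omega_B$ the feasible vertex $\mathbf u^B$ is its unique minimizer. Otherwise, approximate $\mathbf b$ by nondegenerate right-hand sides $\mathbf A\mathbf x$ with $\mathbf x>0$ and $\mathbf x\to\Delta\mathbf 1$. Along a subsequence the family of feasible bases is constant, and these bases remain feasible in the limit.

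Set $\mathbf U=\mathbf u^B$ on $\Omega_B$, and let $G_B(\mathbf r_B)=\sum_{j=1}^M\ell_j^+$. Since $\boldsymbol\ell$ is in the row space of $\mathbf A$,

$$\sum_{m\in B}r_mu_m^B=\boldsymbol\ell^T\mathbf u^B=\Delta\,\boldsymbol\ell^T\mathbf 1\le\Delta G_B.$$

Also $\sum_{m\in B}r_m\le G_B$. Thus $\sum_mr_m\Lambda(u^B_m)\le(a+\beta\Delta)G_B$.

Integrating the exponential density over the coordinates outside $B$ gives

$$\Pr\{\mathbf R\in\Omega_B\}=\int_{(0,\infty)^k}e^{-G_B}\,d\mathbf r_B.$$

In the same way, the contribution of $\Omega_B$ to the left side of (3) is at least

$$\int_{(0,\infty)^k}e^{-(1+a+\beta\Delta)G_B}\,d\mathbf r_B=(1+a+\beta\Delta)^{-k}\Pr\{\mathbf R\in\Omega_B\}.$$

The equality holds because $G_B$ is positively homogeneous of degree one. Summing over $\mathcal B$ proves (3). ∎

### B. The Probability of Error

**Theorem 1.** Suppose that $\bar F$ is everywhere positive and $1/\bar F$ is concave on $[z_0,\infty)$, for some $z_0\ge0$. Then, for all $k\ge1$ and $\Delta>0$,

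$$P_{\rm LIN}(k,\Delta)\ge\tfrac12\bar F(\Delta+z_0)^k. \tag{4}$$

*Proof.* Put $\lambda(z)=1/\bar F(z)-1$. Generate independent pairs $(R_m,Z_m)$, with $R_m$ exponential of mean one and

$$\Pr\{Z_m>z\mid R_m=r\}=e^{-r\lambda(z)}. \tag{5}$$

Averaging over $r$ gives $1/(1+\lambda(z))=\bar F(z)$, so $Z_m$ has the required law.

The conditional density $f_r=r\lambda'e^{-r\lambda}$ is nonincreasing on $(z_0,\infty)$. Therefore, for $u>0$,

$$\int\min\{f_r(z),f_r(z+u)\}\,dz\ge\int_{z_0}^\infty f_r(z+u)\,dz=e^{-r\lambda(z_0+u)}.$$

For $u=0$ the overlap is one. Accordingly, set $\Lambda(0)=0$ and $\Lambda(u)=\lambda(z_0+u)$ for $u>0$.

The function $\lambda(z_0+u)$ is concave, nonnegative, and nondecreasing for $u\ge0$. A supporting line $a+\beta u$ at $u=\Delta$ thus has $a,\beta\ge0$ and satisfies $1+a+\beta\Delta=1/\bar F(\Delta+z_0)$.

Take $\mathbf U$ from Lemma 1. Given $\mathbf R$, the laws of $\mathbf Z$ and $\mathbf Z+\mathbf U$ are product measures with overlap at least $\exp(-\sum_mR_m\Lambda(U_m))$. Their images under $\mathbf A$ are the conditional laws of $\mathbf A\mathbf Y$ for $X=0$ and $X=\Delta$. Averaging over $\mathbf R$, and using concavity of the overlap and (3), gives (4). ∎

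When $z_0=0$, the bounds (2) and (4) coincide.

**Corollary 1.** If the delays are positive and $1/\bar F$ is finite and concave on $[0,\infty)$, then for all $k$ and $\Delta$,

$$P_{\rm LIN}(k,\Delta)=P_{\rm ML}(k,\Delta)=P_{\rm FA}(k,\Delta)=\tfrac12\bar F(\Delta)^k.$$

*Example 1 (Pareto delays).* Let $\bar F(z)=(1+z)^{-\alpha}$ for $z\ge0$. For $\alpha\le1$, selection is exactly optimal at every rank and spacing. For $\alpha>1$, averaging and the law of large numbers give $P_{\rm LIN}(1,\Delta)=0$. The threshold $\alpha=1$ is therefore sharp.

*Remark 2 (Diversification).* The laws in Corollary 1 belong to the super-Pareto class of [6]. Take $k=1$ and compare a convex combination of the arrivals with $\Delta$. The corollary then gives $\Pr\{\sum_mw_mZ_m>\Delta\}\ge\bar F(\Delta)$, which is the inequality of [6] for these independent variables. Corollary 1 extends it to every rank and every detector.

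*Remark 3 (Stable noise).* Consider a stable law with $\alpha<1$, location zero, and skewness greater than $-1$. For $z>0$, its density is a convergent series $\sum_{n\ge1}a_nz^{-1-n\alpha}$ with $a_1>0$ [12, Sec. XVII.6]. Since $\lambda'=f/\bar F^2$,

$$z(\log\lambda')'=\frac{zf'}{f}+\frac{2zf}{\bar F}\longrightarrow\alpha-1<0\qquad(z\to\infty).$$

So Theorem 1 applies with a finite $z_0$. Skewness $-1$ is handled by reflection. For every noise covered by [1, Thm. 1], it follows that $o(M)$ linear measurements give error exponent zero in $M$.

## IV. Transmission over the DBMT Channel

We first identify $z_0$ for Lévy delays.

**Lemma 2.** For the law (1), the function $\lambda=1/\bar F-1$ is concave on $[c/2,\infty)$. If $\Delta\ge3c/2$, its tangent at $\Delta$ lies above it on all of $[0,\infty)$.

*Proof.* See Appendix A. ∎

### A. Unconstrained Detection

**Theorem 2.** For the DBMT channel, all $k\ge1$, and all $\Delta>0$,

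$$P_{\rm FA}\big(k,\Delta+\tfrac c2\big)\le\tfrac12\bar F\big(\Delta+\tfrac c2\big)^k\le P_{\rm LIN}(k,\Delta)\le P_{\rm FA}(k,\Delta). \tag{6}$$

Moreover,

$$e^{-kc/(4\Delta)}\le\frac{P_{\rm LIN}(k,\Delta)}{P_{\rm ML}(k,\Delta)}\le1. \tag{7}$$

*Proof.* Theorem 1, Lemma 2, and (2) give (6). The function $\operatorname{erf}$ is concave on $[0,\infty)$ and vanishes at zero, so

$$\frac{\bar F(\Delta+c/2)}{\bar F(\Delta)}\ge\Big(1+\frac c{2\Delta}\Big)^{-1/2}\ge e^{-c/(4\Delta)}.$$

Combining this with (2) and (6) gives (7). ∎

In particular, for fixed $k$ and $\Delta/c\to\infty$,

$$P_{\rm LIN}(k,\Delta)\sim\frac12\Big(\frac{2c}{\pi\Delta}\Big)^{k/2}.$$

Selection attains both the power of $\Delta$ and the leading constant.

### B. Detection without Errors on the Later Symbol

The threshold rule behind (2) attains the FA error exponent $\mathsf E_{\rm FA}(\Delta)=-\log\bar F(\Delta)$ of [1, Thm. 4], and it never errs when $X=\Delta$. Among receivers with this last property, the allowance $c/2$ can be removed once $\Delta\ge3c/2$.

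**Theorem 3.** Consider the DBMT channel with $\Delta\ge3c/2$. If a rank-$k$ linear receiver has zero probability of error given $X=\Delta$, then its probability of error given $X=0$ is at least $\bar F(\Delta)^k$. Selection followed by the threshold rule attains this value.

*Proof.* Use the representation (5). By Lemma 2, Lemma 1 applies to $\Lambda=\lambda$ and its tangent at $\Delta$. The event $\mathcal G=\{Z_m>U_m\text{ for all }m\}$ then satisfies

$$\Pr\{\mathcal G\}=\mathbb E\exp\Big(-\sum_mR_m\lambda(U_m)\Big)\ge\bar F(\Delta)^k.$$

Restricted to $\mathcal G$, the vector $\mathbf Z-\mathbf U$ has a density on $(0,\infty)^M$. Since $f>0$ on $(0,\infty)$, this restricted law is absolutely continuous with respect to the law of $\mathbf Z$.

Now $\mathbf A\mathbf Z=\mathbf A(\mathbf Z-\mathbf U)+\Delta\mathbf A\mathbf 1$. Hence the law of $\mathbf A\mathbf Z$ restricted to $\mathcal G$ is absolutely continuous with respect to the output law given $X=\Delta$. When $X=0$, the receiver therefore declares $\Delta$ almost surely on $\mathcal G$. Attainment was shown before (2). ∎

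## V. Fisher Information and Small Spacings

The allowance $c/2$ is significant when $\Delta\ll c$. The resolution of nearby release times is measured by Fisher information, and for this quantity we obtain an exact answer.

### A. A Matrix Fisher Information Inequality

For Lévy delays, $\mathbf A\mathbf Z$ has a smooth density $g$, because $k$ independent columns already produce a smooth density with bounded derivatives. Let

$$\mathbf J=\int_{g>0}\frac{\nabla g\,\nabla g^T}{g}.$$

The Fisher information in $\mathbf A\mathbf Y$ about a real release time is $I(\mathbf A)=\mathbf 1^T\mathbf A^T\mathbf J\mathbf A\mathbf 1$.

**Theorem 4.** For Lévy delays and every $\mathbf A$ of rank $k$, there are $\pi_1,\dots,\pi_M\in[0,1]$ with $\sum_m\pi_m=k$ such that

$$\mathbf A^T\mathbf J\mathbf A\preceq\frac{21}{2c^2}\operatorname{diag}(\pi_1,\dots,\pi_M). \tag{8}$$

In particular,

$$I(\mathbf A)\le\frac{21k}{2c^2}. \tag{9}$$

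Equality holds in (9) if and only if the row space of $\mathbf A$ is spanned by $k$ coordinate vectors.

Data processing gives (8) with the identity matrix on the right. Theorem 4 reduces the trace of that matrix from $M$ to $k$. Its proof rests on the following scalar inequality.

**Lemma 3.** Let $W$ be chi-squared with one degree of freedom. For $\tau\ge0$, put $p=(1+\tau W^2)^{-1}$ and $q=1-p$. For all real $v$ and $s$,

$$\mathbb E\Big[\big(W^3-\tfrac32W^2+4qW^2\big)v^2p^2+7W^2vp(s-vp)\Big]\le\tfrac{21}2s^2\,\mathbb Ep. \tag{10}$$

The inequality is strict if $\tau>0$ and $s\ne0$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.* By scaling, take $c=1$. The variables $W_m=1/Z_m$ are then chi-squared with one degree of freedom. With $\rho=-f'/f$, we have

$$\rho_m:=\rho(Z_m)=\tfrac32W_m-\tfrac12W_m^2,\qquad \rho_m':=\rho'(Z_m)=W_m^3-\tfrac32W_m^2.$$

One particle has Fisher information $\mathbb E\rho_m'=15-\frac92=\frac{21}2$.

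**Step 1: An equivalent shift.** Fix $\mathbf s\in\mathbb R^M$. With $\mathbf D=\operatorname{diag}(\mathbf Z)$, define

$$\mathbf H=\mathbf D\mathbf A^T(\mathbf A\mathbf D^2\mathbf A^T)^{-1}\mathbf A\mathbf D,\qquad \boldsymbol\Pi=\mathbf D\mathbf H\mathbf D^{-1},\qquad \mathbf u=\boldsymbol\Pi\mathbf s.$$

Then $\mathbf H$ is an orthogonal projection of rank $k$, and $\mathbf A\mathbf u=\mathbf A\mathbf s$. Set $p_m=H_{mm}$, $q_m=1-p_m$, and $\pi_m=\mathbb Ep_m$. These $\pi_m$ lie in $[0,1]$, sum to $k$, and do not depend on $\mathbf s$.

Since $\mathbf D^{-1}\mathbf u$ is an orthogonal projection of $\mathbf D^{-1}\mathbf s$,

$$\sum_mW_m^2u_m(s_m-u_m)=0. \tag{11}$$

Differentiation with respect to the $j$th delay gives

$$\partial_j\boldsymbol\Pi=2W_j(\mathbf I-\boldsymbol\Pi)\mathbf e_j\mathbf e_j^T\boldsymbol\Pi. \tag{12}$$

The matrix $\boldsymbol\Pi$ is bounded uniformly in $\mathbf Z$. Indeed, by Cramer's rule and the Cauchy–Binet formula, $\boldsymbol\Pi\mathbf s$ is a convex combination of the finitely many basic solutions of $\mathbf A\mathbf u=\mathbf A\mathbf s$. The weight of basis $B$ is proportional to $\det(\mathbf A_B)^2\prod_{m\in B}Z_m^2$; see [13].

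By (12), all derivatives of $\mathbf u$ are therefore bounded by polynomials in the $W_m$. Such polynomials are integrable, and their products with $f$ vanish at $0$ and $\infty$. This justifies each use below of the integration by parts formula $\mathbb E[\rho_m\varphi]=\mathbb E[\partial_m\varphi]$.

**Step 2: Bounding the score.** Let $T=\sum_m(\rho_mu_m-\partial_mu_m)$. For smooth, compactly supported $h$,

$$\mathbb E[T\,h(\mathbf A\mathbf Z)]=\mathbb E[(\mathbf A\mathbf s)^T\nabla h(\mathbf A\mathbf Z)].$$

Thus $-(\mathbf A\mathbf s)^T\nabla g/g=\mathbb E[T\mid\mathbf A\mathbf Z]$, and $\mathbf s^T\mathbf A^T\mathbf J\mathbf A\mathbf s\le\mathbb ET^2$. Two more integrations by parts give

$$\mathbb ET^2=\mathbb E[\mathbf u^T\nabla T]=\mathbb E\Big[\sum_m\rho_m'u_m^2+\sum_{m,j}(\partial_ju_m)(\partial_mu_j)\Big].$$

Put $\mathbf Q=\mathbf I-\mathbf H$. By (12), the double sum equals

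$$4\sum_{m,j}Q_{mj}^2(W_mu_m)(W_ju_j)\le4\sum_mq_mW_m^2u_m^2,$$

where we used $2xy\le x^2+y^2$ and $\sum_jQ_{mj}^2=q_m$. Adding seven times (11), we obtain

$$\mathbf s^T\mathbf A^T\mathbf J\mathbf A\mathbf s\le\sum_m\mathbb E\Big[(\rho_m'+4q_mW_m^2)u_m^2+7W_m^2u_m(s_m-u_m)\Big]. \tag{13}$$

**Step 3: One particle at a time.** Fix all delays except $Z_m$. Equation (12) gives

$$\partial_mp_m=2W_mp_m(1-p_m),\qquad \partial_mu_m=2W_m(1-p_m)u_m.$$

If $p_m$ vanishes identically, so does the $m$th row of $\mathbf H$, and $u_m=0$. Otherwise, solving these equations with $0<p_m\le1$ gives

$$p_m=\frac1{1+\tau W_m^2},\qquad u_m=vp_m, \tag{14}$$

where $\tau\ge0$ and $v$ depend only on the other delays. Applying Lemma 3 conditionally bounds the $m$th term of (13) by $\frac{21}2s_m^2\pi_m$. This proves (8), and $\mathbf s=\mathbf 1$ gives (9).

**Step 4: Equality.** Suppose equality holds in (9). By the strictness in Lemma 3, $p_m\in\{0,1\}$ almost surely for every $m$. An orthogonal projection with such a diagonal is a diagonal matrix. Hence the range of $\mathbf D\mathbf A^T$, and therefore that of $\mathbf A^T$, is a coordinate subspace.

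Conversely, such an $\mathbf A$ is an invertible transformation of a selection of $k$ particles, whose information is $21k/2$. ∎

*Remark 4 (Unequal particles).* Suppose that labeled particle $m$ has its own Lévy scale $c_m$. Divide $Y_m$ by $c_m$ and apply (8) with $c=1$ and $s_m=1/c_m$. The information is at most $\frac{21}2\sum_m\pi_mc_m^{-2}$. It is therefore maximized by keeping the $k$ particles with the smallest scales.

### B. Non-Binary Constellations

**Corollary 2.** Suppose that $2^L$ equiprobable release times in $[0,\Delta]$ are used over the DBMT channel. For any $M$, a rank-$k$ linear receiver decodes correctly with probability at most

$$2^{-L}\Big(1+\frac{\Delta}{2c}\sqrt{\frac{21k}{2}}\Big).$$

*Proof.* For $\varphi(x)=g(\mathbf y-x\mathbf A\mathbf 1)$,

$$2\max_{[0,\Delta]}\varphi\le\varphi(0)+\varphi(\Delta)+\int_0^\Delta|\varphi'(x)|\,dx.$$

The probability of correct decoding is at most $2^{-L}\int\max_{[0,\Delta]}\varphi\,d\mathbf y$. By Cauchy–Schwarz, $\int|\varphi'(x)|\,d\mathbf y\le\sqrt{I(\mathbf A)}$. Now use (9). ∎

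### C. Small Spacings and Many Measurements

Neither Theorem 2 nor Corollary 2 gives the order of $\log P_{\rm LIN}$ when $c/\sqrt k\ll\Delta\ll c$. The following bound does, although its constants are not sharp.

**Proposition 1.** There are absolute constants $C_1,C_2>0$ such that, for the DBMT channel, all $k$, and $0<\Delta\le c$,

$$\tfrac14e^{-C_1k\Delta^2/c^2}\le P_{\rm LIN}(k,\Delta)\le P_{\rm ML}(k,\Delta)\le\tfrac12e^{-C_2k\Delta^2/c^2}.$$

*Proof.* See Appendix C. ∎

## VI. Numerical Results

Theorem 2 can also be read as a comparison of particle numbers at equal spacing. Put $\gamma=\mathsf E_{\rm FA}(\Delta+c/2)/\mathsf E_{\rm FA}(\Delta)$. By (2) and (6),

$$P_{\rm FA}(\lceil\gamma k\rceil,\Delta)\le P_{\rm LIN}(k,\Delta).$$

The table evaluates these expressions from (1), with $\gamma$ rounded upward.

| $\Delta/c$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $\mathsf E_{\rm FA}(\Delta)$ | 0.382 | 0.653 | 1.063 | 1.394 |
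| $\mathsf E_{\rm FA}(\Delta+c/2)$ | 0.535 | 0.749 | 1.108 | 1.417 |
| $\gamma$ | 1.41 | 1.15 | 1.05 | 1.02 |

For example, at $\Delta=5c$, the first arrival among 21 particles is at least as good as any 20 linear measurements of any number of particles.

## VII. Conclusions

The failure of averaging found in [1] extends to fixed linear receivers of every rank. For Lévy delays, $k$ measurements cannot beat FA detection of $k$ particles whose spacing is larger by $c/2$, and their maximal Fisher information is exactly that of $k$ particles. For positive delays with a concave reciprocal survival function, selection exactly minimizes the probability of error. Whether $P_{\rm LIN}(k,\Delta)=P_{\rm ML}(k,\Delta)$ for Lévy delays at every $k$ and $\Delta$ remains open.

## Appendix A: Proof of Lemma 2

Let $y=c/z$ and $N(y)=\sum_{n\ge0}y^n/(2n+1)!!$. The standard series for $e^{x^2}\operatorname{erf}x$ gives $\bar F(z)=2zf(z)N(y)$. Since $\lambda'=f/\bar F^2$,

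$$2z(\log\lambda')'(z)=y-3+\frac2{N(y)}=:\psi(y).$$

Comparing coefficients shows that $N'<N/2$, and $N\ge1$. Hence $\psi'=1-2N'/N^2>0$. Also,

$$N(2)>1+\tfrac23+\tfrac4{15}+\tfrac8{105}>2,$$

so $\psi(2)<0$. As $\psi(y)\to\infty$, there is a point $z_*<c/2$ such that $\lambda$ is convex on $[0,z_*]$ and concave on $[z_*,\infty)$.

For $\Delta\ge z_*$, the tangent at $\Delta$ dominates $\lambda$ on $[z_*,\infty)$. By convexity and $\lambda(0)=0$, it also dominates on $[0,z_*]$ if its intercept is nonnegative. That intercept is

$$a(\Delta)=\lambda(\Delta)-\Delta\lambda'(\Delta)=\frac{\Delta f(\Delta)}{\bar F(\Delta)^2}\Big[2N(c/\Delta)\big(1-\bar F(\Delta)\big)-1\Big].$$

It is nondecreasing for $\Delta\ge z_*$, because $a'=-\Delta\lambda''$.

At $\Delta=3c/2$ we have $N(2/3)>11/9$. The alternating Taylor series gives

$$\operatorname{erf}(1/\sqrt3)\le\frac2{\sqrt{3\pi}}\Big(1-\frac19+\frac1{90}\Big)<0.59.$$

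Since $2\cdot\frac{11}9\cdot0.41>1$, we have $a(3c/2)>0$. ∎

## Appendix B: Proof of Lemma 3

Integration by parts against the chi-squared density gives $\mathbb E[W\varphi]=\mathbb E[\varphi+2W\varphi']$. Here derivatives are with respect to $W$, and $Wp'=-2pq$. Taking $\varphi=p$, $Wp$, $Wpq$, and $W^2p^2$ yields

$$\mathbb E[Wp]=\mathbb E[p-4pq], \tag{B.1}$$

$$\mathbb E[W^2p]=\mathbb E[3Wp-4Wpq], \tag{B.2}$$

$$\mathbb E[W^2pq]=\mathbb E[(7-8q)Wpq], \tag{B.3}$$

$$\mathbb E[W^3p^2]=\mathbb E[(5-8q)W^2p^2]. \tag{B.4}$$

Put $\omega=1+8q/7$, $\mu=\mathbb E[W^2p]$, and $\nu=\mathbb E[\omega W^2p^2]$. By (B.4), the left side of (10) equals

$$\tfrac72(2sv\mu-v^2\nu)\le\tfrac72s^2\mu^2/\nu.$$

It remains to prove that $\mu^2/\nu\le3\mathbb Ep$, strictly if $\tau>0$.

Using $p=p^2+pq$, (B.3), and $7-8q\le7p$, we get

$$\mu\le\mathbb E[Wp\cdot p(W+7q)].$$

By Cauchy–Schwarz,

$$\mu^2/\nu\le\mathbb E\big[p^2(W+7q)^2/\omega\big].$$

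Expanding with $p=1-q$ verifies the identity

$$\omega(W^2+4Wq+12q)-p(W+7q)^2=\frac q{21}\Big[5(3W-7+13q)^2+7+169q+184q^2\Big].$$

The right side is nonnegative, and it is positive almost surely when $\tau>0$. Consequently,

$$\mu^2/\nu\le\mathbb E[W^2p+4Wpq+12pq]=3\,\mathbb Ep,$$

with strict inequality for $\tau>0$. The last equality follows from (B.1) and (B.2). ∎

## Appendix C: Proof of Proposition 1

Take $c=1$. The Bhattacharyya coefficient $\mathrm{BC}=\int\sqrt{d\mu\,d\nu}$ is jointly concave, multiplicative on products, and nondecreasing under maps. It satisfies

$$\tfrac12\mathrm{BC}^2\le\operatorname{ov}\le\mathrm{BC}\le\sqrt{1-(1-\operatorname{ov})^2}.$$

For one particle and $\Delta\le1$, we have $1-\operatorname{ov}\ge\Pr\{1<Z\le1+\Delta\}\ge\Delta f(2)$. This gives the upper bound with $C_2=f(2)^2/2$.

For the lower bound we use a LePage series [14]. Let $V^{(1)}<V^{(2)}<\cdots$ be a Poisson process with mean $\kappa\sqrt r$ on $[0,r]$. Independently, let $\xi^{(j)}$ be i.i.d. with density $x^2e^{-x}/2$ on $x>0$. The Laplace transform of $\sum_j\xi^{(j)}/V^{(j)}$ at $t$ is

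$$\exp\Big(-\kappa\int_0^\infty\big[1-(1+t/r)^{-3}\big]\,d\sqrt r\Big).$$

The integral is a finite positive multiple of $\sqrt t$. Choose $\kappa$ so that the transform is $e^{-\sqrt{2t}}$, which is that of (1).

Represent each delay by an independent series, and condition on everything except its first mark $\xi^{(1)}$. Then $Z_m$ is a constant plus $\xi_m/V_m$. The $V_m$ are i.i.d. with $\Pr\{V_m>r\}=e^{-\kappa\sqrt r}$.

The coefficient between $\xi_m$ and $\xi_m+t$ is $(1+|t|/2)e^{-|t|/2}\ge e^{-t^2/8}$. Define $\mathbf u$ and $p_m$ as in Step 1 of Theorem 4, with $\mathbf s=\mathbf 1$ and $1/V_m$ in place of $Z_m$. Since $\mathbf A\mathbf u=\mathbf A\mathbf 1$, Jensen's inequality shows that the two laws of $\mathbf A\mathbf Y$ satisfy

$$\mathrm{BC}\ge\exp\Big(-\frac{\Delta^2}8\,\mathbb E\sum_mV_m^2u_m^2\Big). \tag{C.1}$$

Equations (11) and (14) are deterministic, so they hold with $V_m$ in place of $W_m$. By (11), the sum in (C.1) equals $\sum_mV_m^2(2u_m-u_m^2)$.

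Condition on all $V_j$ with $j\ne m$. If $p_m$ vanishes identically, the $m$th term is zero. Otherwise, (14) and maximization over $v$ bound its expectation by

$$\frac{(\mathbb E[V^2p])^2}{\mathbb E[V^2p^2]},\qquad p=(1+\tau V^2)^{-1}.$$

This ratio is at most $C\,\mathbb Ep$ for an absolute constant $C$:

- For $\tau\le1$, the numerator is at most $(\mathbb EV^2)^2<\infty$. Both $\mathbb Ep$ and $\mathbb E[V^2p^2]$ are at least their values at $\tau=1$.
- For $\tau\ge1$, the numerator is at most $\tau^{-2}$. The event $\{1/2\le\tau V^2\le1\}$ has probability at least $c_0\tau^{-1/4}$, for an absolute $c_0>0$. Hence $\mathbb Ep\cdot\mathbb E[V^2p^2]\ge c_0^2\tau^{-3/2}/16$.

Summing and using $\sum_mp_m=k$ bounds the expectation in (C.1) by $Ck$. The probability of error is at least $\mathrm{BC}^2/4$, which gives the claim with $C_1=C/4$. ∎

## References

[1] Y. Murin, N. Farsad, M. Chowdhury, and A. J. Goldsmith, "Optimal detection for diffusion-based molecular timing channels," arXiv:1709.02977, 2017.

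[2] Y. Murin, N. Farsad, M. Chowdhury, and A. Goldsmith, "Exploiting diversity in molecular timing channels via order statistics," arXiv:1801.05567, 2018.

[3] N. Farsad, Y. Murin, A. Eckford, and A. Goldsmith, "Capacity limits of diffusion-based molecular timing channels," arXiv:1602.07757, 2016.

[4] R. Gribonval, V. Cevher, and M. E. Davies, "Compressible distributions for high-dimensional statistics," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] R. Ibragimov, "Portfolio diversification and value at risk under thick-tailedness," *Quantitative Finance*, vol. 9, 2009.

[6] Y. Chen, P. Embrechts, and R. Wang, "An unexpected stochastic dominance: Pareto distributions, dependence, and diversification," *Operations Research*, vol. 73, 2025.

[7] R. Zamir, "A proof of the Fisher information inequality via a data processing argument," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[8] J. Fahs and I. Abou-Faycal, "Information measures, inequalities and performance bounds for parameter estimation in impulsive noise environments," arXiv:1609.00832, 2016.

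[9] R. Wang and D. P. Woodruff, "Tight bounds for $\ell_p$ oblivious subspace embeddings," arXiv:1801.04414, 2018.

[10] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, "On linear programs with random costs," *Mathematical Programming*, vol. 35, 1986.

[11] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[13] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[14] R. LePage, M. Woodroofe, and J. Zinn, "Convergence to a stable distribution via order statistics," *Ann. Probab.*, vol. 9, 1981.
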